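# Matching Bandits with Collision: Total Regret Linear in $1/\Delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized matching markets in which $M$ agents learn their preferences over $K$ arms from their own rewards and collisions. Zhang, Wang and Fang bounded the total regret against the optimal stable matching by $O(MK\log T/\Delta^2)$, where $\Delta$ is the minimal gap. For the same model and the same regret, we reduce the coefficient of $\log T$ to
$$O\left(\frac{M^{3/2}+M\log K}{\Delta}+\frac{U}{\Delta^2}\right).$$
Here $U<M$ counts the agents above the last layer of the communication hierarchy, and $U=0$ for almost all arm preferences. We prove that each of the three terms is necessary. In particular, regret linear in $1/\Delta$ is attainable exactly when the communication graph is strongly connected. A variant with the same coefficient plays the optimal stable matching in a $1-o(1)$ expected fraction of the time steps.

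## 1 Introduction

When a participant in an online labor market tries a new partner, somebody else may lose that partner. Separating two nearly equal options takes many trials, and each trial can be expensive for the market. This is the source of the factor $1/\Delta^2$ in regret bounds for matching markets. We ask *how much of this cost the market as a whole has to pay.*

We use the model of Zhang, Wang and Fang [1]. There are $M$ agents and $K\ge\max\{M,2\}$ arms. The agents know $M$, $K$ and the horizon $T\ge3$. Each arm has a fixed, unknown, strict ranking of the agents. At step $t$, agent $j$ pulls an arm $I_j(t)$, and each arm accepts its favorite applicant. A rejected agent sees a collision, $C_j(t)=1$, and earns zero. An agent $j$ accepted by arm $k$ sees $C_j(t)=0$ and a reward with mean $u_{jk}\in[0,1]$. Rewards are independent and 1-sub-Gaussian, and agents observe nothing else.

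The minimal gap $\Delta=\min_j\min_{k\ne k'}|u_{jk}-u_{jk'}|$ is positive and unknown. Since the means lie in $[0,1]$, we have $M\le K\le2/\Delta$.

A matching is stable if no agent and arm prefer each other to their partners. Agent-proposing deferred acceptance, with any order of proposals, returns the *optimal stable matching* $\mu^*$, which every agent weakly prefers to every other stable matching. This remains true when only some pairs are admissible, although agents may then be unmatched [2, 3].

Write $w(m)=\sum_{(j,k)\in m}u_{jk}$ for the *welfare* of a matching $m$. The regret of [1] is
$$Reg(T)=T\,w(\mu^*)-\mathbb E\Big[\sum_{t=1}^T\sum_{j=1}^M(1-C_j(t))\,u_{jI_j(t)}\Big].$$

We also use the layers of [1]. In a submarket with agents $R$ and arms $B$, call a nonempty set $L\subseteq R$ *closed* if every arm in $B$ ranks all of $L$ above all of $R\setminus L$. Closed sets are initial segments of each arm's ranking, so there is a smallest one. It is the first *layer*, and its members are the *leaders*. Letting them propose first shows that the optimal stable matching of $(R,B)$ consists of that of $(L,B)$ and that of the remaining agents and arms. Repeating this on the remainder defines the later layers.

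All layers but the last are *upper* layers, and $U$ is the number of agents in them. Thus $U=0$ exactly when the communication graph, which has an edge $i\to j$ whenever some arm prefers $i$ to $j$, is strongly connected. For independent uniformly random arm rankings,
$$\Pr[U>0]\le\sum_{s=1}^{M-1}\binom Ms^{1-K}\le M^{2-K}.$$

Table 1. Order of the coefficient of $\log T$ in $Reg(T)$. Per-agent bounds are summed over the agents.

| Algorithm | Model | Coefficient |
|---|---|---|
| ML-ETC [1] | general | $MK/\Delta^2$ |
| ETGS [7] | general, winners observed | $MK/\Delta^2$ |
| AOGS [8] | general | $M^3/\Delta^2+MK/\Delta$ |
| Wang and Li [10] | globally ranked agents | $M^2/\Delta^2+MK/\Delta$ |
| ML-SAC (this paper) | general | $(M^{3/2}+M\log K)/\Delta+U/\Delta^2$ |
| ML-SAC (this paper) | $U=0$, or winners observed | $(M^{3/2}+M\log K)/\Delta$ |

### 1.1 Our Main Contribution

We propose the algorithm ML-SAC and prove the bounds of Table 1 in finite time (Theorem 1). When $U=0$, no term of the bound is quadratic in $1/\Delta$. Theorem 2 shows that this coefficient is optimal even for centralized policies. It also shows that $1/\Delta^2$ is unavoidable with collision feedback for every profile of arm preferences with $U>0$.

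The key observation is that a comparison which is expensive to make need not be made. If every matching containing a certain pair has low welfare, then either $\mu^*$ avoids that pair or $\mu^*$ is easy to beat.

Like the theorem of [1], our theorem concerns the sum of the agents' regrets. It does not give each agent logarithmic regret, and the basic algorithm may commit to a matching of strictly higher welfare than $\mu^*$. Theorem 3 restores convergence to $\mu^*$, with probability tending to one, at a lower-order cost.

### 1.2 Related Work

Regret in matching markets was introduced in [4], and decentralized algorithms for general preferences followed in [5, 6]. ML-ETC [1] and ETGS [7] reached logarithmic regret against $\mu^*$. AOGS [8] removed $K$ from the $1/\Delta^2$ term. The bounds in [7, 12, 13] use gaps that can exceed $\Delta$. Our comparisons are in terms of $\Delta$ only.

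Another strand assumes globally ranked agents. There, one agent can be forced to suffer regret $\Omega(M\log T/\Delta^2)$ [9]. Wang and Li [10] match this bound, and Xu et al. [11] describe the attainable regret vectors of a centralized platform. These lower bounds require *each* agent to have subpolynomial regret on every instance, so they do not conflict with ours.

One could also bound $Reg(T)$ by learning a maximum-welfare matching, as in heterogeneous multi-player bandits [14]. Logarithmic bounds for that task depend on the welfare gap between matchings, which can be arbitrarily small for fixed $\Delta$. Our bound does not involve that gap.

Several of our tools are borrowed. Layers come from [1], and signalling by collisions from [1, 15]. Guessing cheaply and then verifying is due to Karnin [16]. Lemma 1 is the classical rotation, or improvement cycle, criterion [3, 17]. Certificates from partial preferences are studied in [18, 13]. Elimination with an optimal design follows [19] and [20, Chapter 22].

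## 2 The ML-SAC Algorithm

This section presents the Multi-Layer Screen, Audit and Commit (ML-SAC) algorithm. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and
$$\Lambda=\ln T+M\ln K,\qquad \kappa=\ln(2/\Delta)\ge\ln K.$$
Arbitrary choices are made by a fixed public rule. Every procedure, and every level within a procedure, uses fresh samples.

### 2.1 Brief Introduction

An upper layer cannot hear the agents below it. It *sorts* its arms at low confidence, takes the resulting matching, and *audits* that matching at high confidence.

The last layer can pool its information. It *screens* out matchings whose welfare is far below the maximum. It then audits the optimal stable matching of the pairs that remain.

**Example 1.** *Agent $A$ has means $(\frac12,\frac12-\Delta)$ and agent $B$ has means $(0,1)$. Arm 1 prefers $B$, and arm 2 prefers $A$. Identifying $\mu^*$ requires order $\log T/\Delta^2$ pulls of arm 2 by $A$, and each costs $B$ one unit. However, $O(\log T)$ steps show that $\{(A,1),(B,2)\}$ has the larger welfare. Playing it is safe whichever arm $A$ prefers.*

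Screening at tolerance $\tau$ will cost about $M^2\log T/\tau$, and the audit about $\tau M\log T/\Delta^2$. These balance at $\tau=\sqrt M\Delta$.

### 2.2 Communication Protocol and Initialization Phase

Consider a submarket $(R,B)$ with $|R|\le|B|$. Its agents know $|R|$ and $B$, and no other agent pulls an arm of $B$.

**Proposition 1.** *In $CM^2K\ln K$ steps, the agents of $R$ can acquire distinct labels and learn the first layer $L$ and all the arms' rankings of $L$. Afterwards, any leader can broadcast a bit to $R$ in $|R|-1$ steps.*

*Proof.* Assume $|R|\ge2$. Spend $|R|$ steps on each arm of $B$. Every agent pulls it until she is accepted, and then moves to another arm. The time of her acceptance is her rank on that arm. Her label is her rank on the first arm $b$.

In a *relay to $j$ on $k$*, agent $j$ pulls $k$, the agents who already know the bit pull $k$ if it is 1, and all others pull a different arm. If $k$ prefers some informed agent to $j$, then $j$'s collision indicator is the bit.

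A *link for $i$* is a pair $(j,k)$ such that $j\le i$ and $j$'s rank on $k$ exceeds $i$. Arm $k$ then prefers some agent with label above $i$ to $j$.

Suppose links for $1,\dots,i-1$ are public. Agent $i$ first informs $i+1,\dots,|R|$ by relays on $b$. While the informed set is $\{h,\dots,|R|\}$ with $h>1$, the link $(j,k)$ for $h-1$ informs $j$, and relays on $b$ inform $j+1,\dots,h-1$. This takes $|R|-1$ steps in total.

Now, for $i=1,2,\dots$, agent $i$ broadcasts her worst rank and an arm attaining it. If the worst ranks of $1,\dots,i$ are all at most $i$, then $L=\{1,\dots,i\}$. Otherwise everyone knows a link for $i$, and the process continues. Finally, the leaders broadcast their ranks, which takes at most $CMK\ln K$ bits. ∎

Outside broadcasts, the agents of $R\setminus L$ cannot affect what the leaders observe.

### 2.3 Audit Phase

Let $E\subseteq L\times B$ be a set of admissible pairs, and let $\nu\subseteq E$ be a matching, possibly partial. Agent $j$ *envies* arm $k$ if $(j,k)\in E$ and $j$ is unmatched or prefers $k$ to $\nu(j)$. If $k$ is envied, let $e(k)$ be its favorite among the agents who envy it.

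**Lemma 1.** *The matching $\nu$ is the optimal stable matching of $E$ if and only if:*

1. *every envied arm $k$ is held by an agent it prefers to $e(k)$;*
2. *the partial map $k\mapsto\nu(e(k))$ has no cycle.*

*Proof.* The first condition is stability, so assume it holds.

If there is a cycle, give each arm $k$ on it to $e(k)$. This permutes the arms of the cycle and improves their holders. It creates no new envy, and each such arm gets the best of its former enviers. The new matching is therefore stable, and $\nu$ is not optimal.

Conversely, suppose the optimal stable matching $\nu^*$ differs from $\nu$. Let $D$ be the set of agents who strictly prefer $\nu^*$. Each arm in $\nu^*(D)$ is envied under $\nu$, so it is held under $\nu$, necessarily by a member of $D$. By counting, $\nu$ matches all of $D$ and $\nu(D)=\nu^*(D)$.

Let $k=\nu^*(j)$ with $j\in D$. Either $e(k)=j$, or $k$ prefers $e(k)$ to $j$. In the second case $e(k)\in D$, since otherwise $(e(k),k)$ would block $\nu^*$. So the map sends $\nu(D)$ into itself and has a cycle. ∎

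The procedure **Audit**$(E,\eta)$ starts from a public guess of each agent's order of her admissible arms. Let $\nu$ be the optimal stable matching of $E$ under this guess, and compute $e$ under the guess as well. Two kinds of claim are tested:

- If $k$ is the $r$-th arm below $\nu(j)$ in $j$'s guessed order, the claim is $u_{j\nu(j)}>u_{jk}$. It has index $r$.
- If $j=e(k)$ is matched, the claim is $u_{jk}>u_{j\nu(j)}$. It has index 1.

Put $\beta=T^{-2}K^{-9}$. For a claim of index $r$, each of its two pairs is sampled $n_r=\lceil16\ln(1/\beta)/(r\eta)^2\rceil$ times. The claim passes if the empirical difference in the claimed direction is at least $r\eta/2$. Each leader then broadcasts a *verdict* bit saying whether all her claims passed. The audit passes if they all did.

**Lemma 2.** *The audit uses at most $C|L|\ln(TK)/\eta^2+2|E|$ samples.*

*(a) If $\nu$ is not the true optimal stable matching of $E$, the audit passes with probability at most $\beta$.*

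*(b) If the guessed orders are correct and each agent's admissible means are at least $\eta$ apart, it fails with probability at most $K^{-7}$.*

*Proof.* Only arms held under $\nu$ are envied under the guess, so there are at most $|L|$ claims of the second kind. There are at most $|E|\le K^2$ claims in all. The sample bound follows from $\sum_rr^{-2}<2$.

An empirical difference deviates by $r\eta/2$ in a given direction with probability at most $\exp(-n_rr^2\eta^2/16)\le\beta$. In (b), a claim of index $r$ has true difference at least $r\eta$, so a union bound applies.

For (a), suppose all claims are true. Those of the first kind show that every true envier is a guessed envier. Those of the second kind show that each guessed $e(k)$ is a true envier, which is automatic if she is unmatched. Hence $e$ is the same under the guess and the truth, and Lemma 1 makes $\nu$ truly optimal. In (a), therefore, some fixed claim is false, and it passes with probability at most $\beta$. ∎

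### 2.4 Multi-layered Sorting and Screening Phase

#### 2.4.1 Upper layers

The procedure **Sort**$(\delta)$ runs levels $\ell=1,2,\dots$ with $\eta=2^{-\ell}$. The leaders sample each arm of $B$ in round-robin order, $\lceil8\eta^{-2}\ln(2K^264^\ell/\delta)\rceil$ times each. Every leader broadcasts whether her empirical means are pairwise at least $2\eta$ apart.

When all say yes, they broadcast their empirical orders. The output is the current $\eta$ and the optimal stable matching $\nu$ of $(L,B)$ under these orders.

Call a level *accurate* if all its errors are at most $\eta/2$. Call the run accurate if all its levels are.

**Lemma 3.** *Sort$(\delta)$ is accurate with probability at least $1-\delta$. In that case the orders are correct, each leader's means on $B$ are at least $\eta$ apart, and $\eta\ge\Delta/6$. Unconditionally, its output and its duration $S$, including initialization, satisfy*
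$$\|\eta^{-2}\|_2\le\frac C{\Delta^2},\qquad \|S\|_2\le\frac{CK}{\Delta^2}\ln\frac2{\delta\Delta},$$
*where $\|X\|_2=(\mathbb EX^2)^{1/2}$.*

*Proof.* Level $\ell$ is inaccurate with probability at most $\delta64^{-\ell}$. At an accurate level, an empirical difference of at least $2\eta$ implies a true difference of at least $\eta$ in the same direction.

Let $\ell_0$ be the first level with $3\cdot2^{-\ell_0}\le\Delta$, so $2^{\ell_0}\le6/\Delta$. Any accurate level $\ell\ge\ell_0$ ends the run. Thus the last level $\lambda$ satisfies $\Pr[\lambda\ge\ell_0+i]\le64^{-i}$. The norm bounds follow from $\eta^{-2}=4^\lambda$, from $M\le2/\Delta$, and from
$$S\le CK4^\lambda\big(\lambda+\ln(K/\delta)\big)+CM^2(\lambda+K\ln K).\qquad∎$$

#### 2.4.2 The last layer

---
**Algorithm 1** Screen, for the last layer $L$ with arms $B$

Let $\mathcal F_0$ contain all matchings of all of $L$ into $B$. For $\ell=0,1,\dots$, set
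$$\tau_\ell=M2^{-\ell},\qquad\eta_\ell=\tau_\ell/\sqrt M,\qquad h_\ell=256\Lambda/\tau_\ell^2,$$
and do the following.

1. Let $E_\ell$ be the set of pairs used by members of $\mathcal F_\ell$, and let $d_\ell=|E_\ell|$. Choose a distribution $p$ on $\mathcal F_\ell$ maximizing $\sum_{f\in E_\ell}\ln p_f$, where $p_f=\sum_{m\ni f}p(m)$. By Carathéodory's theorem, take its support to have size at most $d_\ell+1$.
2. Play each $m$ in the support $\lceil p(m)d_\ell h_\ell\rceil$ times.
3. Clip each empirical mean to $[-M,2M]$, round it to the nearest multiple of $\tau_\ell/(4M)$, and broadcast it. Let $\hat w$ be the resulting welfare estimate, and let $\hat m$ maximize it over $\mathcal F_\ell$. Set
$$\mathcal F_{\ell+1}=\{m\in\mathcal F_\ell:\hat w(\hat m)-\hat w(m)\le7\tau_\ell\}.$$
4. Guess the orders from these estimates and run Audit$(E_\ell,\eta_\ell)$, whose candidate is $\nu$. To sample a pair, play a member of $\mathcal F_\ell$ containing it.
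5. If the audit passes, commit to $\pi=\nu$ if $\nu\in\mathcal F_{\ell+1}$, and to $\pi=\hat m$ otherwise.
---

#### 2.4.3 The schedule

---
**Algorithm 2** ML-SAC

**Odd steps.** Initialize the current submarket $(R,B)$, starting with the whole market. If $L=R$, run Screen. Otherwise run Sort$(K^{-7})$, give each leader $j$ the *seat* $\nu(j)$, and continue with $(R\setminus L,B\setminus\nu(L))$. Seated agents pull their seats.

**Even steps.** By default, seated agents pull their seats and the others repeat their previous pull. Once an upper layer is seated and all earlier audits have passed, it runs Audit$(L\times B,\eta)$ with the output of its Sort. To sample $(j,k)$, agent $j$ pulls $k$. If $k$ is another leader's seat, that leader pulls $\nu(j)$. All agents of the layer's submarket take part in the verdict broadcast.

**Fallback.** If such an audit fails, the agents of that submarket abandon their activities. Using every step, they seat its layers in turn by Sort$(1/T)$, including the last layer, and keep those seats.

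---

Each agent hears all broadcasts of her own and earlier layers, so she knows when she has to take part. When a step is used by a submarket $(R,B)$, the agents outside $R$ are on seats outside $B$. The schedule therefore needs only the feedback of the model.

### 2.5 Regret Analysis

**Theorem 1.** *In every market, ML-SAC satisfies*
$$Reg(T)\le C\left[\frac{M^{3/2}+M\ln K}{\Delta}\,(\ln T+M\ln K)+\frac U{\Delta^2}\,(\ln T+MK\kappa)+M^3K\kappa^2\right].\tag1$$

The first term pays for sampling in the last layer. The second pays for the upper layers, and the third for communication in the last layer.

**Dependence on $\Delta$.** For $U=0$, the coefficient of $\log T$ is smaller than that of [1] by a factor of order $K/((\sqrt M+\ln K)\Delta)$.

**Dependence on $M,K$.** Since $\sqrt M+\ln K\le4/\Delta$, the improvement is a factor of order at least $K$ in every market.

We first analyze Screen. In Lemmas 4 and 5, $\mu^*$ is the optimal stable matching of $(L,B)$, and regret is measured in that submarket. Let $\Delta_L\ge\Delta$ be its minimal gap, and let $g(m)=\max_{\mathcal F_0}w-w(m)$.

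In step 1, the derivative of the objective towards the point mass at any $m\in\mathcal F_\ell$ is nonpositive. This gives $\sum_{f\in m}1/p_f\le d_\ell$. Step 2 draws $n_f\ge p_fd_\ell h_\ell$ samples of pair $f$, so
$$\sum_{f\in m}\frac1{n_f}\le\frac1{h_\ell}\qquad\text{for all }m\in\mathcal F_\ell.\tag2$$
Given the past, the empirical welfare of each $m\in\mathcal F_\ell$ is therefore sub-Gaussian with variance proxy $1/h_\ell$. So is the empirical mean of each $f\in E_\ell$.

Let $\mathcal H$ be the event that, at every level $\ell<T$, all these errors are at most $\tau_\ell/2$ and no audit passes with a wrong $\nu$. Later levels cannot start within the horizon. By (2) and Lemma 2(a),
$$\Pr[\mathcal H^c]\le T\big(2(K^M+K^2)e^{-32\Lambda}+\beta\big)\le2/T.$$

**Lemma 4.** *On $\mathcal H$, every level $\ell\le T$ that is reached satisfies*
$$\{m:g(m)\le10\tau_\ell\}\subseteq\mathcal F_\ell\subseteq\{m:g(m)\le18\tau_\ell\}.\tag3$$
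*If Screen commits at a level $\lambda<T$, then either $\pi=\mu^*$ or $w(\pi)\ge w(\mu^*)+\min\{\tau_\lambda,\Delta_L\}$.*

*Proof.* Since $g\le M$, (3) holds at level 0. Suppose it holds at level $\ell$. On $\mathcal H$ clipping has no effect, so after rounding $|\hat w-w|\le\tau_\ell$ on $\mathcal F_\ell$. As $\mathcal F_\ell$ contains a welfare maximizer, $\hat w(\hat m)-\hat w(m)$ is within $2\tau_\ell$ of $g(m)$. Hence
$$g(\hat m)\le2\tau_\ell,\qquad\{g\le5\tau_\ell\}\subseteq\mathcal F_{\ell+1}\subseteq\{g\le9\tau_\ell\}.$$
This proves (3) at level $\ell+1$.

If $\mu^*\not\subseteq E_\lambda$, then $\mu^*\notin\mathcal F_\lambda$, so $g(\mu^*)>10\tau_\lambda$. On the other hand $\pi\in\mathcal F_{\lambda+1}$, so $g(\pi)\le9\tau_\lambda$.

If $\mu^*\subseteq E_\lambda$, then $\mu^*$ is stable in $E_\lambda$. Since $\nu$ is optimal there, it gives every agent an arm at least as good as her arm in $\mu^*$. Thus $\nu=\mu^*$ or $w(\nu)\ge w(\mu^*)+\Delta_L$, which settles the case $\pi=\nu$. In the remaining case $\nu\notin\mathcal F_{\lambda+1}$, so $g(\mu^*)\ge g(\nu)>5\tau_\lambda$, whereas $g(\pi)=g(\hat m)\le2\tau_\lambda$. ∎

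**Lemma 5.** *For every $t\le T$, the expected regret of the first $t$ steps of Screen, including initialization, is at most*
$$Q=C\big[(M^{3/2}+M\ln K)\Lambda/\Delta+M^3K\kappa^2\big].$$

*Proof.* The event $\mathcal H^c$ contributes at most $2M$, and initialization at most $CM^3K\kappa$. On $\mathcal H$, steps after commitment have nonpositive regret. It remains to bound the cost of the levels.

*Number of pairs.* Suppose $m\in\mathcal F_\ell$ gives agent $j$ her $(M+r)$-th best arm in $B$, with $r\ge1$. One of her $M$ best arms is free in $m$, and moving there gains at least $r\Delta$. On $\mathcal H$, (3) gives $r\Delta\le18\tau_\ell$. Hence
$$d_\ell\le M^2+M\min\{K,18\tau_\ell/\Delta\}.$$

*Cost of one level.* Steps 2 and 4 use at most $C(d_\ell+M^2)\Lambda/\tau_\ell^2+4d_\ell$ sampling steps. Each plays a member of $\mathcal F_\ell$, so on $\mathcal H$ it has regret at most $18\tau_\ell$. The broadcasts take at most $CM^2K(\ell+\ln K)$ steps. On $\mathcal H$, the level therefore costs at most
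$$c_\ell=C\Lambda\left(\frac{M^2}{\tau_\ell}+M\min\Big\{\frac K{\tau_\ell},\frac1\Delta\Big\}\right)+CM^3K(\ell+\ln K).$$

*Number of levels.* Let $\ell_*$ be the first level with $\eta_\ell\le\Delta$. Then $\tau_{\ell_*}>\sqrt M\Delta/2$ and $\ell_*\le C\kappa$.

At any level, (2) gives $n_f\ge h_\ell\ge256\ln K/\eta_\ell^2$. Whatever the past, all empirical means are thus within $\eta_\ell/4$ of the truth, except with probability $2K^{-6}$. After clipping and rounding, their errors are at most $3\eta_\ell/8$. For $\ell\ge\ell_*$ the guessed orders are then correct.

By Lemma 2(b), such a level fails to commit with probability at most $2K^{-6}+K^{-7}<1/8$. So level $\ell_*+i$ is reached with probability at most $8^{-i}$.

*Summation.* We have $\sum_{\ell\le\ell_*}M^2/\tau_\ell\le4M^{3/2}/\Delta$. The terms $K/\tau_\ell$ with $\tau_\ell\ge K\Delta$ sum to at most $2/\Delta$. There are at most $2+\log_2K$ other levels up to $\ell_*$. Thus $\sum_{\ell\le\ell_*}c_\ell$ has the stated order. Since $c_{\ell_*+i}\le C2^ic_{\ell_*}$, later levels add at most $Cc_{\ell_*}$ in expectation. ∎

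*Proof of Theorem 1.* If $U=0$, each step of Screen is played twice, so the regret is at most $2Q$. Assume $U\ge1$.

Give each procedure its own independent table of rewards. This defines all upper-layer sorts and audits as if they ran to completion, regardless of the horizon or a fallback. Let $\Theta$ be their total duration, including initializations and verdicts. There are at most $M$ layers, so Lemmas 2 and 3 and Minkowski's inequality give
$$\|\Theta\|_2\le CK^2(\ln T+\kappa)/\Delta^2.$$
By step $2\Theta$, either an upper-layer audit has failed or all have passed.

Let $\mathcal G$ be the event that all these sorts are accurate and all these audits pass. Considering the first layer where this fails gives $\Pr[\mathcal G^c]\le2UK^{-7}\le2K^{-6}$. By Cauchy–Schwarz,
$$\mathbb E[2M\Theta\,\mathbf 1_{\mathcal G^c}]\le C(\ln T+\kappa)/\Delta^2.\tag4$$
We distinguish three cases.

*All upper layers get correct seats and pass.* The last layer then runs Screen on the correct submarket. Its rewards are independent of this event and of its starting time. Its odd steps and their repetitions contribute at most $2Q$.

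The remaining regret comes from the steps before it starts and from the departures from the default during audits. This is always at most $2M\Theta$, so (4) covers it on $\mathcal G^c$. On $\mathcal G$ it has three parts:

- The steps before the last layer starts cost at most $CUMK\kappa/\Delta^2$ in expectation, by Lemma 3.
- There are at most $CU\ln(TK)/\Delta^2$ audit samples. A sample of $(j,k)$ changes the outcome only for $j$ and for the agent who would have held $k$. It adds at most 2 to the regret.
- The verdicts take at most $UM$ steps and add at most $UM^2\le4U/\Delta^2$.

*Some upper layer passes with a wrong matching.* This has probability at most $M\beta$ and contributes at most $M^2T\beta\le1$.

*Otherwise, an audit fails while all earlier layers have correct seats.* This case lies in $\mathcal G^c$, so (4) covers the steps before the fallback. The fallback runs at most $M$ sorts, each wrong with probability at most $1/T$. Its conditional expected regret is at most $CM^2K(\ln T+\kappa)/\Delta^2+M^2$. Multiplying by $\Pr[\mathcal G^c]$ gives at most $C(\ln T+\kappa)/\Delta^2$.

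Adding the three cases proves (1). ∎

## 3 Lower Bounds

In this section rewards are Gaussian with unit variance. Fix $\Delta$ and the arm preferences, both of which the policy may know. Call a policy *consistent* if, for all means with minimal gap at least $\Delta$ and all $\alpha>0$, it has $Reg(T)\le T^\alpha$ for large $T$. Nothing is required of individual agents.

**Theorem 2.** *Let $K\Delta\le1/8$.*

*(a) For $M\ge6$, there is a market with $U=0$ and minimal gap $\Delta$ on which every consistent policy, even a centralized one, satisfies*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\ln T}\ge c\,\frac{M^{3/2}+M\ln K}\Delta.$$

*(b) For any arm preferences whose first layer has size $s<M$, there are means with minimal gap $\Delta$ on which every consistent decentralized policy satisfies*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\ln T}\ge\frac{3s}{16\Delta^2}.$$

In a market with two layers, $s=U$. Hence none of the three terms in the coefficient of $\ln T$ in (1) can be reduced in general.

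Let $N_f$ count the steps in which the pair $f$ is accepted.

**Lemma 6.** *Let $u$ and $u'$ have minimal gap at least $\Delta$, and suppose no step can have negative regret under either. Suppose there is a pair $f_0$ such that every step accepting $f_0$ costs at least $\Delta/2$ under $u$, and every other step costs at least $\Delta/2$ under $u'$. Then a consistent policy satisfies*
$$\tfrac12\sum_f(u_f-u'_f)^2\,\mathbb E_uN_f\ge(1-o(1))\ln T.$$

*Proof.* By the chain rule, the left side is the divergence $\mathrm{KL}$ between the two laws of the history. The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $\Pr_u[A]+\Pr_{u'}[A^c]\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. With $A=\{N_{f_0}>T/2\}$, the two regrets sum to at least $\Delta Te^{-\mathrm{KL}}/8$. Consistency gives the claim. ∎

*Proof of Theorem 2.* Pairs whose means we do not specify are called *poor*. Each agent's poor pairs receive distinct means from $\{0,\Delta,\dots,(K-1)\Delta\}$.

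**The term $M^{3/2}/\Delta$.** Put
$$n=\lfloor M/3\rfloor,\qquad\tau=\lceil\sqrt n\rceil\Delta,\qquad q_i=2\tau+2i\Delta.$$
Then $q_n\le4n\Delta\le1/6$. For each $i\le n$, take agents $a_i,b_i,c_i$ and arms $x_i,y_i,z_i$, with these means:

| Agent | Own arm (mean $\frac12$) | Other specified means |
|---|---|---|
| $a_i$ | $x_i$ | $\frac12-\Delta$ on $y_i$ |
| $b_i$ | $y_i$ | $\frac12-q_k$ on $z_k$, for every $k\le n$ |
| $c_i$ | $z_i$ | $\frac12+q_i-\tau$ on $x_i$ |

Each leftover agent has an additional arm of her own, with mean $\frac12$. The arms' rankings begin
$$x_i:\ a_i\succ c_i,\qquad y_i:\ a_i\succ b_i,\qquad z_i:\ c_i\succ b_n\succ\dots\succ b_1.$$
Complete the rankings so that $a_1$ is last on $z_1$. She is first on $x_1$, so $U=0$. Deferred acceptance gives every agent her own arm. Call this matching $\mu$.

*Cost of sampling.* Give $x_i$, $y_i$ and $z_i$ the prices $q_n-\tau$, $q_n-\tau/2$ and $q_n-q_i$. Other arms have price zero. An agent's net value is her mean minus the price of her arm, or zero if she is rejected.

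Prices are nonnegative, and $\mu$ uses every arm of positive price. So the regret of a step is at least the sum of the agents' losses in net value relative to $\mu$. These losses are:

- $\tau/2+\Delta$ for $(a_i,y_i)$;
- $\tau/2$ for $(b_i,z_k)$;
- zero for $(c_i,x_i)$;
- at least $\frac12-q_n-K\Delta\ge\frac5{24}$ for a poor pair or a rejection.

Hence no step has negative regret, and
$$Reg(T)\ge\frac\tau2\Big(\sum_i\mathbb EN_{a_iy_i}+\sum_{i<k}\mathbb EN_{b_kz_i}\Big).\tag5$$

*Alternatives.* Fix $i<k$. Obtain $u'$ by raising the means of $(a_i,y_i)$ and $(a_k,y_k)$ by $2\Delta$, and that of $(b_k,z_i)$ by $2\tau-\Delta$. The last mean becomes $\frac12-(2i+1)\Delta$. Every $q_l$ is an even multiple of $\Delta$, so the minimal gap is still $\Delta$.

Under $u'$, deferred acceptance sends $a_i,a_k$ to $y_i,y_k$, and $c_i,c_k$ to $x_i,x_k$. The displaced agents $b_i,b_k$ compete for $z_i,z_k$. Both prefer $z_i$, and $b_k$ wins it. All other agents keep their own arms. Call this matching $\mu'$.

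We check that $\mu'$ maximizes welfare under $u'$. The three increases total $2\tau+3\Delta<\frac5{24}$. So any outcome with a poor pair or a rejection remains worse than $\mu$.

In any other outcome, let $F$ be the set of $l$ for which $a_l$ holds $y_l$. For $l\notin F$, agent $c_l$ must hold $z_l$. Hence the agents $b_l$ with $l\in F$ fill the arms $z_l$ with $l\in F$, and the corresponding $c_l$ hold $x_l$.

Relative to $\mu$, each $l\in F$ changes welfare by $\Delta-\tau\le0$ if $l\in\{i,k\}$, and by $-\Delta-\tau$ otherwise. Using $(b_k,z_i)$ adds $2\tau-\Delta$ and requires $i,k\in F$. The largest possible gain is therefore $\Delta$, and $\mu'$ attains it. Outcomes without $(b_k,z_i)$ gain at most zero.

Lemma 6, with $f_0=(b_k,z_i)$, now gives
$$2\Delta^2(\mathbb EN_{a_iy_i}+\mathbb EN_{a_ky_k})+2\tau^2\,\mathbb EN_{b_kz_i}\ge(1-o(1))\ln T.$$
Sum over $i<k$ and use $(n-1)\Delta^2\le\tau^2$. The bracket in (5) is then at least $(1-o(1))\binom n2\ln T/(2\tau^2)$. Hence
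$$\liminf_{T\to\infty}\frac{Reg(T)}{\ln T}\ge\frac1{4\tau}\binom n2\ge\frac{cM^{3/2}}\Delta.$$

**The term $M\ln K/\Delta$.** Suppose $K>M$, and take any arm preferences with $U=0$. Give agent $j$ mean $\frac12$ on arm $j$, and mean $\frac12-r\Delta$ on arm $M+r$ for $1\le r\le K-M$. As an alternative, raise $u_{j,M+r}$ to $\frac12+\Delta$.

In both markets the agents have distinct favorite arms, and $\mu^*$ assigns them. Lemma 6 gives $\mathbb EN_{j,M+r}\ge(1-o(1))\ln T/(2r^2\Delta^2)$. Each such acceptance costs $r\Delta$. Summing over $j$ and $r$ gives a coefficient of at least $M\ln(K-M+1)/(2\Delta)$.

For all $K\ge M$ we have $\ln K\le\sqrt M+\ln(K-M+1)$. So one of the two constructions proves (a).

**The term $s/\Delta^2$.** Name the leaders $1,\dots,s$. Give every agent $j$ mean $\frac12$ on arm $j$, and give every leader mean $\frac12-\Delta$ on arm $M$. This is the type of instance used in [9].

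For a leader $j$, obtain $u'$ by raising $u_{jM}$ to $\frac12+\Delta$ and exchanging agent $M$'s means on arms $j$ and $M$. Favorite arms are distinct in both markets.

Leaders never lose a collision to other agents, so the law of their joint history depends only on their own means. That history determines $N_{jM}$. Applying the proof of Lemma 6 to it gives
$$2\Delta^2\,\mathbb EN_{jM}\ge(1-o(1))\ln T.$$
Under $u$, each step in which a leader holds arm $M$ costs agent $M$ at least $3/8$. Summing over the leaders proves (b). ∎

## 4 Further Discussion on Possible Improvements

**Reaching the optimal stable matching.** By Lemma 4, if $\pi\ne\mu^*$ then $\pi$ earns a definite surplus. This surplus can pay for identifying $\mu^*$.

Fix $\delta\in[1/T,1/\ln T]$. When Screen stops at level $\lambda$, let the last layer run Sort$(\delta)$, with output $(\eta,\nu)$. If $\nu=\pi$, it commits to $\pi$. Otherwise it runs Sort$(1/T)$ and commits to the result. Before each step of this second sort, it plays $\pi$ for $H=\lceil M/\min\{\eta,\tau_\lambda\}\rceil$ steps.

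**Theorem 3.** *This change increases the bound (1) by at most $CMK\Delta^{-2}\ln\frac2{\delta\Delta}$. The expected number of steps whose outcome differs from $\mu^*$ is at most $\delta T+\mathrm{poly}(K,1/\Delta)\ln T$.*

With $\delta=1/\ln T$, the coefficient of $\ln T$ is unchanged, and the expected fraction of steps at $\mu^*$ tends to one.

*Proof.* For the regret, it suffices to bound the increase in Lemma 5, since the proof of Theorem 1 uses Screen only through that lemma. Work on $\mathcal H$, where playing $\pi$ has nonpositive regret. By Lemma 3, the first sort costs at most the stated amount.

Suppose the first sort is accurate and $\nu\ne\pi$. Then $\pi\ne\mu^*$ and $\eta\le\Delta_L$. By Lemma 4, each block of $H$ plays of $\pi$ earns a surplus of at least $M$, which pays for the following step.

The first sort is inaccurate with probability at most $\delta$. On that event the second sort contributes at most $\delta\,CMK(\ln T+\kappa)/\Delta^2\le CMK\kappa/\Delta^2$. An incorrect output of the second sort has probability at most $1/T$ and contributes at most $M$.

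For the second claim, an inaccurate first sort accounts for at most $\delta T$ steps in expectation. The length of level $\ell_*+i$ of Screen is at most $4^i\,\mathrm{poly}(K,1/\Delta)\ln T$, and that level is reached with probability at most $8^{-i}$. The same tail bound gives $\mathbb E[1/\tau_\lambda]\le C/\Delta$. After an accurate first sort, $H\le1+6M/\Delta+M/\tau_\lambda$.

Together with Lemma 3 and the bound on $\Theta$, this bounds the expected duration of all remaining procedures by $\mathrm{poly}(K,1/\Delta)\ln T$. After them the outcome is $\mu^*$, unless an upper-layer audit passed wrongly or some Sort$(1/T)$ erred. These events have total probability at most $CM/T$. ∎

**Observed winners.** Suppose the agents see which arms are matched, as in [5, 7]. Any agent can then broadcast a bit in one step: the others pull arm 1, and she pulls arm 2 exactly when the bit is 1. Screen needs only labels, the arms' rankings and broadcasts, so the whole market can run it together. By Lemma 5, (1) then holds without its $U$ term for all arm preferences.

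**Computation and short horizons.** Screen maintains an explicit family of matchings, so its running time can be exponential in $M$. Our lower bounds concern the coefficient of $\ln T$, and we do not claim that the other terms in (1) are optimal. An efficient implementation and the best bound for short horizons remain open.

## References

[1] Y. Zhang, S. Wang, Z. Fang. Matching in multi-arm bandit with collision. NeurIPS, 2022.

[2] D. Gale, L. S. Shapley. College admissions and the stability of marriage. American Mathematical Monthly, 1962.

[3] D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[4] L. T. Liu, H. Mania, M. I. Jordan. Competing bandits in matching markets. AISTATS, 2020.

[5] L. T. Liu, F. Ruan, H. Mania, M. I. Jordan. Bandit learning in decentralized matching markets. JMLR, 2021.

[6] S. Basu, K. A. Sankararaman, A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. ICML, 2021.

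[7] F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. SODA, 2023.

[8] F. Kong, Z. Wang, S. Li. Improved analysis for bandit learning in matching markets. NeurIPS, 2024.

[9] A. Sankararaman, S. Basu, K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. AISTATS, 2021.

[10] Z. Wang, S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758.

[11] L. Xu, G. Ma, P. Weng, Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.

[12] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926.

[13] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824.

[14] E. Boursier, E. Kaufmann, A. Mehrabian, V. Perchet. A practical algorithm for multiplayer bandits when arm means vary among players. AISTATS, 2020.

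[15] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.

[16] Z. Karnin. Verification based solution for structured MAB problems. NIPS, 2016.

[17] A. Erdil, H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. American Economic Review, 2008.

[18] B. Rastegari, A. Condon, N. Immorlica, R. Irving, K. Leyton-Brown. Reasoning about optimal stable matchings under partial information. EC, 2014.

[19] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
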